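\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Convergence Rate\\ for Mixture-of-Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture-of-experts (ME) model can be enlarged by adding experts or by making
each expert more complex. Mendes and Jiang (2011) quantified this choice, for
$m$ exponential family experts of polynomial degree $k$, through a convergence
rate for the maximum likelihood estimator in Kullback-Leibler divergence. We
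give an elementary proof of their rate. The log-likelihood ratio of a mixture
to the target is convex in the response, so one secant line controls its lower
tail. A union bound over a single finite net then gives the rate, with no
truncation, bracketing or empirical process theorem. The bound holds in
expectation and for finite samples. The original statement needs a correction
to its gating assumption, and a growth condition that appears only inside the
original proof. We show by example that it is false without either, and we
verify both for multinomial logistic gates.
\end{abstract}

\section{Introduction}

Mixtures of experts \citep{jacobs1991} and their hierarchical versions
\citep{jordan1994} model the law of a response $Y$ given covariates
$X\in\R^s$ as an average of simple regression models. The weights, called
gates, depend on $X$, so each expert needs to be accurate only where its weight
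is large.

Our setting is that of \citet{mendes2011}.\footnote{Theorem numbers and
comments refer to the arXiv text. We have not consulted the later journal
version (\emph{Neural Computation}, 2012).} The target lies in a one-parameter
exponential family, indexed by a function of $X$ with $\alpha$ bounded
derivatives. The model mixes $m$ members of the same family, each indexed by a
polynomial of degree $k$ with $J_k$ coefficients, and the gates have $v_m$
parameters. Their main result, Theorem 3.2, is that the maximum likelihood
estimator based on $n$ observations has Kullback-Leibler (KL) divergence
\[
O_p\Big(m^{-2\tau/s}+(mJ_k+v_m)\frac{\log n}{n}\Big),
\qquad \tau=\min(\alpha,k+1),
\]
from the target, with no identifiability assumed. Their argument truncates the
response to bound a likelihood ratio, estimates a bracketing entropy integral,
applies a sieve theorem of \citet{geer2000} that rests on chaining, and then
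converts the resulting Hellinger rate to a KL rate.

We obtain the same rate in three steps. Jensen's inequality and Taylor's
theorem bound the approximation error. A secant line shows that, in this model,
the KL divergence is at most a constant times the squared Hellinger distance,
even when $Y$ is unbounded. Finally, a union bound over one net bounds the
estimation error. The proof uses only textbook calculus and probability.

Two hypotheses need attention. First, Assumption 5 of \citet{mendes2011} lets a
fixed share of the weight go to distant experts, and then even consistency can
fail. We use instead the localization property that the approximation step
requires. Second, their proof takes the product of the diameter of the
parameter set and a Lipschitz constant to be of order $(mJ_k+v_m)^{1/2}$,
although their theorem does not list this condition. We allow any polynomial
growth. Section~\ref{s:gates} shows that the statement is false if either
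amendment is omitted.

Much of the argument has precedents. \citet{jiang1999} bound the approximation
error by a gate-weighted squared error, and our first step is theirs, with the
higher order Taylor polynomials of \citet{mendes2011}. \citet{barron1991} apply
a union bound to square roots of likelihood ratios, and \citet{zhang2006}
develops this into risk bounds; our last step is that method.
\citet{grunwald2020} pass from such bounds to excess risk under a tail
condition. \citet{wong1995} and \citet{kaji2026} bound the KL divergence by a
Hellinger term plus a tail term, and our second step starts from a split of
this kind. \citet{jia2023} and \citet{lee2026} compare the two divergences for
any two compactly supported Gaussian location mixtures, which includes the
Gaussian case of our Lemma~\ref{l:secant}. Convexity of the ratio of a mixture
to one member of an exponential family is classical \citep{shaked1980}. Its use
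to control the tail term, for all these families at once, is the step we have
not seen elsewhere. For Gaussian experts, \citet{montuelle2013} and
\citet{nguyen2021} give oracle inequalities, but these rely on bracketing
entropy and control the weaker Jensen-KL divergence.

We write $|\cdot|_p$ for the $\ell^p$ norm, $I_Q$ for the indicator of $Q$, and
$u_-=\max(-u,0)$. The letter $C$ denotes positive constants that may change
between occurrences. They depend only on the exponential family, on $s$, and on
the bound $B$ fixed below.

Section~\ref{s:prelim} describes the target, the model and the estimator, and
Section~\ref{s:main} states the rates. Section~\ref{s:gates} examines the
conditions on the gates. The proof of the rates is in
Appendices~\ref{ap:lemma} and~\ref{ap:main}. Appendix~\ref{ap:aux} serves only
Section~\ref{s:gates}.

\section{Preliminaries}\label{s:prelim}

\subsection{Target density}

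The covariate $X$ has an arbitrary law on a bounded convex set $\Omega$ with
nonempty interior. After rescaling, $\Omega\subseteq[0,1]^s$. The law of $X$
cancels from all likelihood ratios, so we work with conditional densities. For
each $t\in\R$ let
\[
\pi(t,y)=\exp\{ya(t)+b(t)+c(y)\}
\]
be a probability density with respect to a measure $\lambda$ on $\R$, and call
its mean $\varphi(t)$. We assume that $a$ and $b$ are twice continuously
differentiable and that $\dot a$ never vanishes. The target is
$p(y|x)=\pi(h(x),y)$, where $h$ is continuous and its weak derivatives of
orders $0,\dots,\alpha$ are bounded by $K_0$, for an integer $\alpha\ge1$.

Fix $B\ge K_0$. For $t,t'\in[-B,B]$ and $y\in\R$,
\begin{align}
\big|y\{a(t)-a(t')\}+b(t)-b(t')\big|&\le C(1+|y|)\,|t-t'|,\label{eq:lip}\\
\int y^2\pi(t,y)\,d\lambda&\le C,\label{eq:mom}\\
\int\pi(t,y)\log\frac{\pi(t,y)}{\pi(t',y)}\,d\lambda&\le C(t-t')^2.
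\label{eq:quad}
\end{align}
The mean value theorem gives \eqref{eq:lip}. The Laplace transform
$\eta\mapsto\int e^{\eta y+c(y)}d\lambda$ is finite, hence smooth, on the open
interval $a(\R)$, which gives \eqref{eq:mom}. The left side of \eqref{eq:quad}
equals $\varphi(t)\{a(t)-a(t')\}+b(t)-b(t')$. As a function of $t'$, this has
its minimum $0$ at $t$ and a bounded second derivative on $[-B,B]$, which gives
\eqref{eq:quad}.

Let $T_z$ be the Taylor polynomial of $h$ at $z\in\Omega$ of degree
$\tau-1\le k$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|h(x)-T_z(x)|\le K_0\,|x-z|_1^\tau/\tau!\le C|x-z|_\infty^\tau,
\qquad x,z\in\Omega.
\end{equation}
This is the only use of the convexity of $\Omega$.

\subsection{Mixture-of-experts model}

The class $\F_{m,k}$ consists of the densities
\[
f_\zeta(y|x)=\sum_{j=1}^m g_j(x;\nu)\,\pi(h_k(x;\theta_j),y),
\qquad \zeta=(\nu,\theta_1,\dots,\theta_m)\in V_m\times\Theta_k^m .
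\]
The gates $g_j$ are nonnegative and sum to one, $V_m\subset\R^{v_m}$, and
$h_k(\cdot;\theta)$ is the polynomial of degree at most $k$ with coefficient
vector $\theta\in\R^{J_k}$. The number of parameters is $d=mJ_k+v_m$.

As in the original proof, $\Theta_k$ is compact and contains the coefficient
vectors of the polynomials $T_z$. We take $B$ so large that $|\theta|_1\le B$
on $\Theta_k$, and hence $|h_k|\le B$. For instance, the $\ell^1$ ball of
radius $B=K_0\sum_r 2^{|r|_1}/r!=K_0e^{2s}$, where $r$ runs over multi-indices,
serves for every $k$ and every target.

\begin{assumption}\label{a:lip}
The set $V_m$ is compact, and there is a function $c_g\ge0$ with
$\E c_g(X)<\infty$ such that, for all $j$, $x$ and $\nu,\nu'\in V_m$,
\[
g_j(x;\nu)\le g_j(x;\nu')\exp\{c_g(x)|\nu-\nu'|_2\}.
\]
\end{assumption}

This is the Lipschitz form of the bound on $\partial\log g_j/\partial\nu$ in
Assumption 1 of \citet{mendes2011}, with one moment in place of two. We put
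\[
\Lambda_m=\diam(V_m)\,\E c_g(X),
\]
a quantity that does not change when $\nu$ is rescaled.

\subsection{Maximum likelihood estimation}

\begin{assumption}\label{a:iid}
The observations $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$.
\end{assumption}

Under Assumption~\ref{a:lip} the likelihood $\prod_i f_\zeta(Y_i|X_i)$ is
continuous on a compact set. Let $\hat\zeta$ be any measurable maximizer, and
write $\hat f_{m,k}=f_{\hat\zeta}$. For a fixed $f$, the loss is
$KL(p,f)=\E\log\{p(Y|X)/f(Y|X)\}$.

\section{Main results}\label{s:main}

We first bound the error of the best density in $\F_{m,k}$, and then add the
cost of estimation.

\subsection{Approximation rate}

Attach a center $z_j$ to each expert. The approximation error is governed by
the distance from $X$ to the center of an expert drawn according to the gates:
\[
\rho_m=\inf_{\nu\in V_m,\ z_1,\dots,z_m\in\Omega}\
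\E\sum_{j=1}^m g_j(X;\nu)\,|X-z_j|_\infty^{2\tau}.
\]

\begin{assumption}[Localization]\label{a:loc}
As $m\to\infty$, $\rho_m=O(m^{-2\tau/s})$.
\end{assumption}

This replaces Assumption 5 of \citet{mendes2011}. It follows from that
assumption if ``for some $c_1>0$'' is changed to ``for every $c_1>0$'', or
merely if $c_1=O(m^{-2\tau/s})$; see Proposition~\ref{p:gates}.

\begin{theorem}[Approximation rate]\label{t:approx}
For any gates, $\inf_{f\in\F_{m,k}}KL(p,f)\le C\rho_m$. Under
Assumption~\ref{a:loc}, the approximation error is therefore
$O(m^{-2\tau/s})$, uniformly over the targets.
\end{theorem}

\subsection{Convergence rate}

\begin{theorem}[Convergence rate]\label{t:rate}
Under Assumptions~\ref{a:lip} and~\ref{a:iid}, for all $m\ge1$, $k\ge0$ and
$n\ge2$,
\begin{equation}\label{eq:oracle}
\E\,KL(p,\hat f_{m,k})\le C\Big\{\inf_{f\in\F_{m,k}}KL(p,f)
+(mJ_k+v_m)\frac{\log(n+\Lambda_m)}{n}\Big\}.
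\end{equation}
If also Assumption~\ref{a:loc} holds and $\Lambda_m$ is bounded by a fixed
polynomial in $n$ and $mJ_k+v_m$, then
\begin{equation}\label{eq:rate}
KL(p,\hat f_{m,k})=O_p\Big(m^{-2\tau/s}+(mJ_k+v_m)\frac{\log n}{n}\Big).
\end{equation}
For fixed $k$, $v_m=O(m)$ and $m\asymp(n/\log n)^{s/(2\tau+s)}$, this is
$O_p\big((\log n/n)^{2\tau/(2\tau+s)}\big)$.
\end{theorem}

The last two assertions are the conclusions of Theorem 3.2 of
\citet{mendes2011}. The response may be unbounded and the model need not be
identifiable. By \eqref{eq:oracle}, the rates also hold in expectation and
uniformly over the targets. The constant in \eqref{eq:oracle} involves
$\Theta_k$ only through $B$, so $k$ may grow with $n$ when $B$ is fixed.

\subsection{Consistency}

Theorem~\ref{t:approx} and \eqref{eq:oracle} give the following at once.

\begin{corollary}[Consistency]
Under Assumptions~\ref{a:lip} and~\ref{a:iid}, if $m=m(n)$ satisfies
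$\rho_m\to0$ and $(mJ_k+v_m)\log(n+\Lambda_m)/n\to0$, then
$\E\,KL(p,\hat f_{m,k})\to0$.
\end{corollary}

\section{Effects of the gating functions}\label{s:gates}

This section compares our hypotheses with the original ones. It is not needed
for the proof of Theorem~\ref{t:rate}.

Call a partition $Q_1,\dots,Q_m$ of $\Omega$ \emph{fine} if its cells have
$\ell^\infty$ diameter at most $c_0m^{-1/s}$, with $c_0$ fixed. Cells may be
empty, which covers partitions available only along a sub-geometric sequence of
cardinalities. Assumption 5 of \citet{mendes2011}, in the form used in their
proof, asks for a fine partition and a $\nu\in V_m$ with
\begin{equation}\label{eq:old}
\max_j\E\,|g_j(X;\nu)-I_{Q_j}(X)|\le c_1/m
\end{equation}
for \emph{some} constant $c_1$. The earlier condition of
\citet[Condition 3]{jiang1998} asks that the error can be made arbitrarily
small.

\begin{proposition}\label{p:gates}
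I. A fine partition satisfying \eqref{eq:old} gives
$\rho_m\le c_0^{2\tau}m^{-2\tau/s}+c_1$.

II. Consider the multinomial logistic gates
$g_j\propto\exp(\gamma_{j0}+\gamma_j'x)$, with all coefficients ranging over
$[-R_m,R_m]$, where $R_m\ge2sm^3$ and $R_m$ is polynomially bounded in $m$. Then
Assumptions~\ref{a:lip} and~\ref{a:loc} hold, $v_m=(s+1)m$, and $\Lambda_m$ is
polynomially bounded in $m$, whatever the law of $X$.
\end{proposition}

Thus Theorem~\ref{t:rate} applies in full to the standard gates. The next
result shows why the original statement has to be amended.

\begin{proposition}\label{p:counter}
Let $X$ be uniform on $[0,1]$ and let $Y$ be Bernoulli with the logistic link.

I. For every $k\ge0$ and $c_1>0$ there are an infinitely differentiable $h$ and
gates with no free parameters, satisfying \eqref{eq:old} for every $m$, such
that
\[
\inf_m\ \inf_{f\in\F_{m,k}}KL(p,f)>0 .
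\]
When $k=0$ and $\Theta_0=[-B,B]$, distinct parameters moreover give densities
that differ almost everywhere, and the expected log-likelihood has a
nonsingular Hessian at its maximizer.

II. Let $k=0$, $h=0$ and $m=\lceil n^{1/3}\rceil$. There are gates with $v_m=1$
such that Assumptions~\ref{a:lip}--\ref{a:loc} hold, but $KL(p,\hat f_{m,k})$
exceeds a positive constant with probability tending to one.
\end{proposition}

Part I contradicts Theorems 3.1 and 3.2 of \citet{mendes2011} as printed. The
gap is in their bound for the term $(A_1)$, where an estimate of the Taylor
remainder that is valid on $Q_j$ is used on all of $\Omega$. The case $k=0$
also satisfies their Assumptions 3 and 4. It therefore contradicts their
Theorem 3.3 as well, a variant without the factor $\log n$ for identifiable
models. We do not prove a corrected form of that variant. Part II shows that
\eqref{eq:rate} requires some restriction on $\Lambda_m$.

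\section{Conclusion}

For gates that localize, the rate of \citet{mendes2011} follows from Taylor's
theorem, a secant line and a union bound. The simplification comes from the
fact that, given $X$, the target is a single member of the family being mixed.
This makes the log-likelihood ratio convex, and lets the KL divergence enter
the exponential moment bound directly. Since the rate already pays $\log n$ per
parameter, one net of polynomially small mesh is enough.

\appendix

\section{Showing the convergence rate}\label{ap:lemma}

The proof needs one lemma, which concerns a fixed value of the covariate.

\begin{lemma}\label{l:secant}
There is a $\kappa>0$, depending only on the exponential family and on $B$,
with the following property. If $q=\pi(t,\cdot)$ and
$f=\sum_jw_j\pi(t_j,\cdot)$ is a finite mixture, with $t$ and all $t_j$ in
$[-B,B]$, then
\[
\int\sqrt{qf}\,d\lambda\le1-\kappa\int q\log(q/f)\,d\lambda .
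\]
\end{lemma}

\begin{proof}
If $\pi(0,\cdot)\,d\lambda$ is a point mass, then $f=q$. Otherwise, fix two
disjoint compact intervals $A_1,A_2\subset[-M,M]$ to which it gives positive
probability. By \eqref{eq:lip}, each has probability at least $1/C$ under $q$.

The log-likelihood ratio $u=\log(f/q)$ is given by
\[
u(y)=\log\sum_jw_j\exp\big[y\{a(t_j)-a(t)\}+b(t_j)-b(t)\big].
\]
This formula defines a convex function on $\R$, and $|u(y)|\le C(1+|y|)$ by
\eqref{eq:lip}. Take expectations with $Y\sim q$, and put
\[
H^2=\E(e^{u/2}-1)^2=2-2\int\sqrt{qf}\,d\lambda .
\]

On $[-M,M]$ we have $|u|\le C$, and so $|u|\le C|e^{u/2}-1|$. Hence
\begin{equation}\label{eq:center}
\E\big[u^2I_{\{|Y|\le M\}}\big]\le CH^2,
\end{equation}
and each $A_i$ contains a point $y_i$ with $|u(y_i)|\le CH$. Since $A_1$ and
$A_2$ are a fixed distance apart, the secant line of $u$ through $y_1$ and
$y_2$ is bounded in absolute value by $CH(1+|y|)$. By convexity, $u$ lies above
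this line outside $[-M,M]$, so $u_-(y)\le CH(1+|y|)$ there. With
\eqref{eq:mom} and \eqref{eq:center}, this gives $\E u_-^2\le CH^2$.

Finally, every real $v$ satisfies
\[
e^v-1-v\le2(e^{v/2}-1)^2+v_-^2/2 .
\]
For $v\le0$ this follows from $e^v\le1+v+v^2/2$. For $v\ge0$ it is the
inequality $z-\log(1+z)\le z^2/2$ with $z=e^{v/2}-1$. Since $\E e^u=1$, we get
\[
\int q\log(q/f)\,d\lambda=\E(e^u-1-u)\le2H^2+\E u_-^2/2\le CH^2,
\]
which is the claim with $\kappa=1/(2C)$.
\end{proof}

\section{Proof of the main results}\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{t:approx}]
Given $\nu$ and $z_1,\dots,z_m$, let $f\in\F_{m,k}$ have the polynomial
$T_{z_j}$ in its $j$th expert. Concavity of the logarithm and \eqref{eq:quad},
followed by \eqref{eq:taylor}, give
\[
KL(p,f)\le C\,\E\sum_jg_j(X;\nu)\{h(X)-T_{z_j}(X)\}^2
\le C\,\E\sum_jg_j(X;\nu)|X-z_j|_\infty^{2\tau}.
\]
Take the infimum over $\nu$ and the $z_j$.
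\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Put $\ell_\zeta=\log(p/f_\zeta)$ and $K(\zeta)=\E\ell_\zeta=KL(p,f_\zeta)$, and
define
\[
S(\zeta)=\kappa nK(\zeta)-\frac12\sum_{i=1}^n\ell_\zeta(X_i,Y_i).
\]
Lemma~\ref{l:secant}, averaged over $X$, gives
$\E e^{-\ell_\zeta/2}\le1-\kappa K(\zeta)\le e^{-\kappa K(\zeta)}$. By
independence, $\E e^{S(\zeta)}\le1$. For any finite set $\N$ of parameters,
Jensen's inequality now yields
\[
\E\max_{\zeta\in\N}S(\zeta)\le\log\sum_{\zeta\in\N}\E e^{S(\zeta)}\le\log|\N|.
\]

Rescale $\nu$ so that $\diam(V_m)\le1$ and $\E c_g(X)=\Lambda_m$, taking
$c_g=0$ if $V_m$ is a point. In the norm
$\|\zeta\|=\max(|\nu|_2,|\theta_1|_1,\dots,|\theta_m|_1)$, the parameter set
has diameter at most $1+2B$. Let $\N$ be a maximal $\varepsilon$-separated
subset of it, with $\varepsilon=1/\{n(1+\Lambda_m)\}$. Comparing volumes gives
$|\N|\le(C/\varepsilon)^d$, and every parameter is within $\varepsilon$ of
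$\N$.

By Assumption~\ref{a:lip} and \eqref{eq:lip}, moving $\zeta$ by at most
$\varepsilon$ multiplies each summand of $f_\zeta$, and hence $f_\zeta$ itself,
by a factor between $e^{-\varepsilon G}$ and $e^{\varepsilon G}$, where
$G(x,y)=c_g(x)+C(1+|y|)$. So $\ell_\zeta$ changes by at most $\varepsilon G$.
Since $\E G\le C(1+\Lambda_m)$ by \eqref{eq:mom},
\begin{equation}\label{eq:sup}
\E\sup_\zeta S(\zeta)\le\log|\N|+(\kappa+\tfrac12)\,n\varepsilon\,\E G
\le Cd\log(n+\Lambda_m).
\end{equation}

As $\hat\zeta$ maximizes the likelihood, every fixed parameter $\zeta_0$
satisfies
\[
\kappa nK(\hat\zeta)=S(\hat\zeta)+\frac12\sum_i\ell_{\hat\zeta}(X_i,Y_i)
\le\sup_\zeta S(\zeta)+\frac12\sum_i\ell_{\zeta_0}(X_i,Y_i).
\]
Taking expectations, and then the infimum over $\zeta_0$, proves
\eqref{eq:oracle}.

If $d\le n$, the growth condition gives $\log(n+\Lambda_m)=O(\log n)$, and
\eqref{eq:rate} follows from Theorem~\ref{t:approx} and Markov's inequality. If
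$d>n$, it holds because $K\le C$, by \eqref{eq:lip} and \eqref{eq:mom}. The
last assertion follows by substitution.
\end{proof}

\section{Auxiliary results}\label{ap:aux}

\begin{proof}[Proof of Proposition~\ref{p:gates}]
I. Take $z_j\in Q_j$, or any $z_j\in\Omega$ if $Q_j$ is empty. On $Q_j$ we have
$|x-z_j|_\infty\le c_0m^{-1/s}$. Off $Q_j$ we have $|x-z_j|_\infty\le1$ and
$g_j=|g_j-I_{Q_j}|$. Sum over $j$ and take expectations.

II. The gradient of $\log g_j$ in $(\gamma_{i0},\gamma_i)$ is
$(I_{\{i=j\}}-g_i)(1,x)$. So Assumption~\ref{a:lip} holds with
$c_g=\sqrt{2(s+1)}$, and $\Lambda_m\le C\sqrt m\,R_m$. Divide $[0,1]^s$ into
$\lfloor m^{1/s}\rfloor^s$ equal cubes. Pick a point of $\Omega$ in each cube
that meets $\Omega$, and repeat points to obtain $z_1,\dots,z_m$. Every
$x\in\Omega$ is within Euclidean distance $r=2\sqrt s\,m^{-1/s}$ of one of
them. The gates
\[
g_j(x)\propto\exp(-m^3|x-z_j|_2^2)
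\]
belong to the class, because the term in $|x|_2^2$ cancels. If $|x-z_j|_2>2r$,
comparison with the nearest center gives $g_j(x)\le e^{-3m^3r^2}\le e^{-m}$.
Hence $\rho_m\le(2r)^{2\tau}+me^{-m}=O(m^{-2\tau/s})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:counter}]
Here $\varphi(t)=1/(1+e^{-t})$. With $\mu(x)=f(1|x)$, Pinsker's inequality
reads $KL(p,f)\ge2\int_0^1\{\mu-\varphi(h)\}^2dx$.

I. Let $\delta=\min(c_1,1)/3$, and divide $[0,1]$ into equal intervals $Q_j$
with midpoints $z_j$. Take gates $\tilde g_j\propto\exp\{-\beta(x-z_j)^2\}$,
with $\beta=\beta(m)>0$ so large that $\E|\tilde g_j-I_{Q_j}|\le\delta/m$ for
all $j$. The gates $g_j=(1-\delta)\tilde g_j+\delta/m$ then satisfy
$\E|g_j-I_{Q_j}|\le3\delta/m\le c_1/m$.

For $f\in\F_{m,k}$ let $\bar\mu=m^{-1}\sum_j\varphi(h_k(\cdot;\theta_j))$. Then
$\mu\ge\delta\bar\mu$ and $1-\mu\ge\delta(1-\bar\mu)$. The total variation of
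$\bar\mu$ is at most $k$, since a nonconstant polynomial of degree at most $k$
has at most $k$ monotone pieces. Choose a smooth $h$ such that $\varphi(h)$ is
alternately below $\delta/8$ and above $1-\delta/8$ on $2k+2$ successive
disjoint intervals of length $L>0$. Suppose each interval contained a point
with $|\mu-\varphi(h)|<\delta/8$. At these points $\bar\mu$ would be
alternately below $1/4$ and above $3/4$, so its variation would exceed $k$.
Therefore $|\mu-\varphi(h)|\ge\delta/8$ throughout one interval, and
$KL(p,f)\ge L\delta^2/32$.

Now let $k=0$, so that $\mu=\sum_jw_jg_j$ with $w_j=\varphi(\theta_j)$. The
$\tilde g_j$ are linearly independent, because the functions $e^{2\beta z_jx}$
are. The $g_j$ are an invertible linear transform of them, and are real
analytic. Thus distinct parameters give functions $\mu$ that agree at only
finitely many points. Linear independence also shows that the expected
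log-likelihood
\[
F(w)=\int_0^1\big[\varphi(h)\log\mu+\{1-\varphi(h)\}\log(1-\mu)\big]dx
\]
has a negative definite Hessian in $w$. Its Hessian in $\theta$ is
\[
D\,\nabla^2F\,D+\operatorname{diag}\{\ddot\varphi(\theta_j)\,\partial_jF\},
\qquad D=\operatorname{diag}\{\dot\varphi(\theta_j)\}.
\]
At the maximizer over $[-B,B]^m$, either $\partial_jF=0$, or $\theta_j=\pm B$
and $\partial_jF$ has the sign of $\theta_j$. In the latter case
$\ddot\varphi(\theta_j)$ has the opposite sign. So this Hessian is negative
definite too.

II. Let $\Theta_0=[-B,B]$ and $V_m=\{0,1,\dots,N\}$, where $N=3^{m^3}\ge3^n$.
For $\nu=0$ use the gates constructed for Proposition~\ref{p:gates}.II, so that
Assumption~\ref{a:loc} holds. For $\nu\ge1$ let $e_\nu(x)$ be the $\nu$th
binary digit of $x$, and set
\[
g_j(x;\nu)=m^{-2}+(1-1/m)\,I_{\{j=1+e_\nu(x)\}} .
\]
For each $m$ the gates are bounded away from zero, so Assumption~\ref{a:lip}
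holds with a constant $c_g$.

With probability $1-(1-2^{-n})^N\to1$, some $\nu\ge1$ has $e_\nu(X_i)=Y_i$ for
all $i$. Fix $r$ with $1/2<r<\varphi(B)$. For large $n$, this $\nu$ with
$\theta_1=-B$ and $\theta_2=B$ has likelihood at least $r^n$, and so its
log-likelihood ratio to the target is at least $n\log(2r)$.

In the submodel $\nu=0$, the log-likelihood ratio is at most $2\sup S$. This
supremum is nonnegative, since the submodel contains the target, and it is
$O_p(m\log n)=o_p(n)$ by \eqref{eq:sup} applied to the submodel. Hence, with
probability tending to one, $\hat\nu\ge1$ and $\hat f_{m,0}(Y_i|X_i)\ge r$ for
some $i$. The fitted $\mu$ then depends on $x$ only through one binary digit,
so $|\mu-1/2|\ge r-1/2$ on a set of measure at least $1/2$. Thus
$KL(p,\hat f_{m,0})\ge(r-1/2)^2$.
\end{proof}

\end{document}
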